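# Consistent Query Answering for First-Order Rewritable Full Dependencies Can Be coNP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consistent query answering* evaluates queries over the repairs of a database that violates its dependencies. A natural route to tractability is to use dependencies under which classical query answering is first-order (FO) rewritable. Marconi and Rosati (2024) state that, for full dependencies with inequalities and tuple-deletion repairs, this property puts both repair checking and entailment over the intersection of repairs (IAR) in AC⁰ in data complexity. We show how far this principle holds.

We construct a set of full dependencies, with a single inequality, under which every conjunctive query is FO rewritable over finite databases. Yet deciding whether a fact belongs to all repairs is coNP-complete, and is unconditionally not in AC⁰. The statement about IAR is therefore false in its full generality. The statement about repair checking is correct, but no fixed circuit depth serves all rewritable sets. For rewritable sets that are inequality-free or guarded, both problems are definable with two quantifier blocks. The construction also yields a Datalog program with one inequality that is unbounded, although all its relations are FO definable for all finite initial values of all its predicates.

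## 1. Introduction

When a database violates its constraints, *consistent query answering* (CQA) draws conclusions from its *repairs*, the consistent databases that differ from it minimally (Arenas, Bertossi, & Chomicki, 1999). If the predicates are closed, no fact can be added, and the repairs are the maximal consistent subsets of the database. The basic tasks are to recognize a repair, and to decide whether a query holds in every repair (*AR-entailment*) or in the intersection of the repairs (*IAR-entailment*).

Marconi and Rosati (2024) classify the data complexity of these tasks for several classes of existential rules. Most of their AC⁰ bounds for full dependencies come from one principle. Call a set of dependencies *CQ-FO-rewritable* if classical entailment of each conjunctive query can be decided by an FO formula over the database. They state that, for every such set of full dependencies, with inequalities allowed, repair checking and IAR-entailment are in AC⁰ (the last theorems of their Sections 6 and 7). The second statement rests on the expectation that rewritable dependencies produce only small conflicts.

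**Example 1.** In an office, an approval is passed from each desk to the next, and a desk that has issued a veto may not hold it:

$$\mathit{Appr}(u)\wedge \mathit{Next}(u,v)\to \mathit{Appr}(v),\qquad \mathit{Appr}(u)\wedge \mathit{Veto}(u)\to\bot .$$

Let the database contain $\mathit{Appr}(0),\dots,\mathit{Appr}(n)$, the chain $\mathit{Next}(0,1),\dots,\mathit{Next}(n-1,n)$, and $\mathit{Veto}(n)$. The fact $\mathit{Appr}(0)$ is missing from the repair that keeps the chain and the veto. The only conflict responsible for this has $n+2$ facts. As one would expect, these dependencies are not CQ-FO-rewritable, since they compute reachability. ▽

We show that dependencies of this kind can be made rewritable, by adding further dependencies, without losing their long conflicts. Databases are finite throughout, and complexity means data complexity. Our results are as follows.

- There is a CQ-FO-rewritable set of full dependencies, with one inequality, for which IAR-entailment of a fixed fact is coNP-complete and not in AC⁰ (Theorem 4). This is the worst complexity possible for full dependencies. The lower bound also holds with open predicates (Corollary 2).
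- For every $d$, some such set has a repair checking problem without polynomial-size circuits of depth $d$ (Theorem 2).
- Neither phenomenon occurs if the rewritable set has no inequality, or if all its dependencies are guarded (Theorems 3 and 5).

The results for acyclic, linear and sticky full dependencies in Table 1 of Marconi and Rosati are unaffected. What fails is the passage from those classes to arbitrary rewritable sets.

The closest earlier work is that of Ajtai and Gurevich (1994). They proved that every FO-expressible Datalog query is bounded, and showed that this fails once inequalities are allowed. Their notion of expressibility concerns the answer to one query, computed from empty intensional relations. CQ-FO-rewritability demands more: all predicates must be definable, and all of them may occur in the database. Facts over auxiliary predicates let a derivation start anywhere, so *every segment* of a long derivation must be recognizable by one formula, whatever else the database contains or lacks. We know of no earlier unbounded example with this stronger property.

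Our solution uses paths in which every long segment stores a small table describing the order of its own nodes. Recursive dependencies derive $\bot$ from any defective segment. This recursion is itself FO definable, because a shortest defective segment is a correct segment followed by one more node.

Section 2 discusses related work, and Sections 3 and 4 fix the definitions. Section 5 contains the construction. Sections 6 and 7 apply it to repair checking and IAR-entailment, and Section 8 concludes.

## 2. Related work

Tuple-deletion repairs were studied by Chomicki and Marcinkowski (2005), Afrati and Kolaitis (2009), and ten Cate, Fontaine, and Kolaitis (2012). Rewriting IAR-entailment by testing membership in small conflicts is a technique from description logics (Lembo et al., 2015). Lukasiewicz et al. (2022) treat existential rules with open predicates. Our upper bounds follow this technique and the argument of Marconi and Rosati, and we supply the missing bound on conflicts. Our reduction from satisfiability adapts the one they give for full guarded dependencies, which are not assumed to be rewritable.

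Without inequalities, FO-definability implies boundedness, by the theorem of Ajtai and Gurevich or by the homomorphism preservation theorem of Rossman (2008).

The idea that reachability along a successor relation is FO definable in the presence of an order goes back to Tait (1959). Dawar and Sankaran (2021) iterate it to obtain FO properties, definable in Datalog with negated input atoms, that need arbitrarily many quantifier alternations. Their programs receive a linear order as input and use negation to check it. Dependencies cannot check that an order is total, so our paths have to certify their order themselves. Theorem 2 gives a negation-free counterpart of their result, though without their tight bounds or their binary signature.

Two ingredients of our paths are familiar: the interleaving of binary digits of the Z-order curve, and the allocation of positions by powers of two, as in Toeplitz sequences.

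## 3. Preliminaries

### 3.1 Databases, dependencies and queries

A *fact* is an atom without variables. A *database* is a finite set of facts that does not contain the nullary fact $\bot$. Distinct constants denote distinct objects. Quantifiers range over the constants of the database and of the sentence being evaluated, which we assume to form a nonempty set.

A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms. A *BUCQ$^{\neq}$* is a disjunction of CQs without free variables, which may also contain inequalities; every variable must occur in an atom of its disjunct.

A *full dependency* is a universally quantified implication $\gamma\to\alpha$. The body $\gamma$ is a conjunction of atoms and inequalities, the head $\alpha$ is an atom (possibly $\bot$), and every variable occurs in an atom of $\gamma$. Sets $\Sigma$ of dependencies are finite, and databases use only the predicates of $\Sigma$.

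We write $\mathit{Chase}(\mathcal D,\Sigma)$ for the least superset of $\mathcal D$ closed under $\Sigma$, treating $\bot$ as an ordinary fact. Classical entailment $\langle\Sigma,\mathcal D\rangle\models q$ of a CQ holds iff the chase contains $\bot$ or satisfies $q$.

### 3.2 Subclasses of dependencies

A dependency is *guarded* if one body atom contains all its variables, and *linear* if its body has just one atom.

**Definition 1** (Marconi & Rosati, 2024). $\Sigma$ is *CQ-FO-rewritable* if each CQ $q(\mathbf x)$ has an FO formula $\phi_q(\mathbf x)$ such that, for all databases $\mathcal D$ and tuples of constants $\mathbf t$, we have $\langle\Sigma,\mathcal D\rangle\models q(\mathbf t)$ iff $\phi_q(\mathbf t)$ is true in $\mathcal D$.

**Definition 2.** $\Sigma$ has *bounded supports* if there is a $k$ such that, whenever $\langle\Sigma,\mathcal D\rangle$ entails a fact (possibly $\bot$), some subset of $\mathcal D$ with at most $k$ facts already entails it under $\Sigma$.

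If every atom has a rewriting that is a union of CQs with inequalities, then supports are bounded. Marconi and Rosati obtain such rewritings for their three syntactic classes.

### 3.3 Complexity classes and known results

AC⁰ is the class of problems solved by circuits of constant depth, polynomial size and unbounded fan-in. Databases are given to circuits as truth tables. A prenex FO sentence with $b$ quantifier blocks yields such circuits of depth $b+2$. Hardness refers to logspace reductions. We use three classical results.

- **Parity** is not in AC⁰ (Furst, Saxe, & Sipser, 1984; Ajtai, 1983).
- **Depth hierarchy** (Sipser, 1983; Håstad, 1986). For every $d$ there is a $k$ such that no polynomial-size circuits of depth $d$ decide, given $X\subseteq\{0,\dots,n\}^{2k}$, whether
$$\exists x_1\forall y_1\cdots\exists x_k\forall y_k\;X(x_1,y_1,\dots,x_k,y_k).\tag{$*$}$$
- **Homomorphism preservation** (Rossman, 2008). An FO-definable class of finite relational structures that is closed under homomorphisms is definable by an existential positive sentence.

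## 4. Repairs and decision problems

A database is *consistent* with $\Sigma$ if it satisfies every dependency of $\Sigma$. A *repair* of $\langle\Sigma,\mathcal D\rangle$ is a maximal consistent subset of $\mathcal D$. For fixed $\Sigma$, *repair checking* asks whether a given $\mathcal D'$ is a repair of a given $\mathcal D$.

A BUCQ$^{\neq}$ is *AR-entailed* if it is true in every repair, and *IAR-entailed* if it is true in the intersection of the repairs. For a single fact the two notions agree, and the problem is called *instance checking*.

A subset of $\mathcal D$ is *recoverable* if it is contained in a repair. A *conflict* is a minimal subset that is not recoverable. The following observations are standard.

**Proposition 1.** *Let $\Sigma$ be a set of full dependencies.*

1. *A set $M\subseteq\mathcal D$ is recoverable iff $\mathit{Chase}(M,\Sigma)\subseteq\mathcal D$. The repairs are the maximal subsets containing no conflict. A fact of $\mathcal D$ is in all repairs iff it is in no conflict.*
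2. *If $\Sigma$ has bounded supports with bound $k$, then conflicts have at most $k$ facts.*
3. *For each finite list of atoms, a quantifier-free formula expresses that their instances form a conflict.*

*Proof.* (1) A consistent superset of $M$ contains its chase, and a chase contained in $\mathcal D$ is consistent. This gives the first two claims. If $\alpha$ is in a conflict $M$, then a repair containing $M\setminus\{\alpha\}$ omits $\alpha$. If a repair $R$ omits $\alpha$, then $R\cup\{\alpha\}$ contains a conflict, and that conflict contains $\alpha$.

(2) A conflict derives some $\alpha\notin\mathcal D$. At most $k$ of its facts derive $\alpha$ or $\bot$, and these facts are not recoverable.

(3) Once the equalities among the variables of the list and the constants of the list and of $\Sigma$ are fixed, the chase of each sublist is a fixed set of atoms. It remains to test which of these atoms are in $\mathcal D$. ∎

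## 5. Rewritability without bounded supports

Fix $K=2^{206}$. We make no attempt to optimize this constant.

### 5.1 Regular databases

We use a predicate $N$ of arity 11. A fact $N(u,v,a_0,\dots,a_4,e_1,\dots,e_4)$ says that the *node* $u$ has *successor* $v$, *address* $(a_0,\dots,a_4)$ and *entry* $(e_1,\dots,e_4)$. The nodes of a database are the first arguments of its $N$-facts. The database is *keyed* if distinct $N$-facts have distinct first arguments. Everything in this subsection depends only on the $N$-facts.

Consider a keyed database, and write $a_i(u)$ for the address components of a node $u$. There is an *edge* from $u$ to $v$ if both are nodes and $v$ is the successor of $u$. A *path* is a walk, possibly with no edges, that repeats no node.

Each node has at most one outgoing edge. Hence, if $t$ is reachable from $s$, there is exactly one path from $s$ to $t$, and it is a prefix of every walk from $s$ to $t$. We denote its set of nodes by $[s,t]$.

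Entries serve as rows of a table that compares addresses. For nodes $s,t$ and $i,j\in\{0,\dots,4\}$, let

$$c_{ij}(s,t)=(a_i(s),\,a_i(t),\,a_j(s),\,a_j(t)).$$

We use the following notions.

- A set $Y$ of nodes *certifies* $(s,t)$ if there is an $i$ such that, for every $j$, the tuple $c_{ij}(s,t)$ is the entry of a node in $Y$.
- The node $s$ is *close to* $t$ if some walk from $s$ to $t$ has fewer than $K$ edges.
- We write $s\sqsubseteq t$ if $s$ is close to $t$ or the set of all nodes certifies $(s,t)$.
- We let $I(s,t)=\{z\mid s\sqsubseteq z\text{ and }z\sqsubseteq t\}$.

The relation $\sqsubseteq$, and hence membership in $I(s,t)$, is FO definable. We do not assume that $\sqsubseteq$ is an order.

**Definition 3.** The path from $s$ to $t$ is *faulty* if at least one of the following holds:

- (F1) $s$ is not close to $t$, and $[s,t]$ does not certify $(s,t)$;
- (F2) $I(s,t)\not\subseteq[s,t]$.

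A database is *regular* if it is keyed and has no faulty path.

Let $\rho(s,t)$ be an FO formula stating that $s,t\in I(s,t)$ and that the successor function maps $I(s,t)\setminus\{t\}$ injectively into $I(s,t)\setminus\{s\}$.

**Lemma 1.** *In a keyed database:*

1. *if $\rho(s,t)$ holds, then $t$ is reachable from $s$;*
2. *if $t$ is reachable from $s$ and no subpath of the path from $s$ to $t$, including the path itself, is faulty, then $I(s,t)=[s,t]$ and $\rho(s,t)$ holds.*

*Proof.* (1) Follow successors from $s$. Until $t$ is met, the walk stays in $I(s,t)$. It cannot return to $s$, and a first repetition of any other node would contradict injectivity. The database is finite, so the walk meets $t$.

(2) Since (F2) fails, $I(s,t)\subseteq[s,t]$. Let $z\in[s,t]$. Condition (F1) fails for the subpath from $s$ to $z$ and for the subpath from $z$ to $t$. Thus $s\sqsubseteq z$ and $z\sqsubseteq t$. So $I(s,t)=[s,t]$, and the nodes of a path satisfy the condition expressed by $\rho$. ∎

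In a regular database, then, $\rho$ defines reachability and $I$ defines the paths. Regularity itself refers to paths of arbitrary length, but it is also FO definable.

**Lemma 2.** *There is an FO sentence $\mathit{Reg}$ that is true exactly in the regular databases.*

*Proof.* For an FO-definable set $Y$ of nodes, let $\Phi(s,t,Y)$ be the disjunction of (F1) and (F2), with $Y$ in place of $[s,t]$. This is an FO condition. The sentence $\mathit{Reg}$ states that the database is keyed and that neither of the following exists:

- (a) a node $s$ with $\Phi(s,s,\{s\})$;
- (b) nodes $s,r,t$ such that $\rho(s,r)$ holds, there is an edge from $r$ to $t$, $t\notin I(s,r)$, and $\Phi(s,t,I(s,r)\cup\{t\})$ holds.

Suppose the database is regular. Then (a) is impossible. In (b), Lemma 1 gives $I(s,r)=[s,r]$, so $I(s,r)\cup\{t\}=[s,t]$. The path from $s$ to $t$ would be faulty, so (b) is impossible too.

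Suppose the database is keyed but not regular, and take a shortest faulty path, from $s$ to $t$. If it has no edge, (a) holds. Otherwise let $r$ be its penultimate node. No subpath of the path from $s$ to $r$ is faulty. By Lemma 1, $\rho(s,r)$ holds and $I(s,r)=[s,r]$, which gives (b). ∎

### 5.2 Long regular paths

A segment of a path stores only one entry per node, whereas it has quadratically many pairs of nodes. We get around this by splitting addresses into five components. A segment with $m$ nodes then involves only $O(m^{1/5})$ component values, and a table of $O(m^{4/5})$ quadruples suffices. This leaves room for tables at all scales simultaneously.

**Lemma 3.** *For every $n$ there is a regular database $\mathcal L_n$ of $N$-facts with nodes $0,\dots,n$, in which the successor of $u$ is $u+1$. It is computable in logarithmic space from $n$ in unary.*

*Proof.* *Addresses.* Let $a_i(u)$ be the number obtained from $u$ by keeping the binary digits in positions congruent to $i$ modulo 5 and setting the other digits to 0.

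Let $\delta(x,y)$ be the highest binary position in which $x$ and $y$ differ, with $\delta(x,x)=-1$. Call $(x,y,x',y')$ *valid* if $x<y$ and $\delta(x,y)\ge\delta(x',y')$. We claim that

$$s<t\quad\text{iff}\quad\text{there is an } i\text{ such that } c_{ij}(s,t)\text{ is valid for all } j.\tag{$\dagger$}$$

Note that $\delta(s,t)=\max_j\delta(a_j(s),a_j(t))$. If $s<t$, take $i=\delta(s,t)\bmod 5$. Conversely, suppose that all $c_{ij}(s,t)$ are valid for some $i$. Then $\delta(a_i(s),a_i(t))=\delta(s,t)$, and $a_i(s)<a_i(t)$ shows that $t$ has digit 1 in that position. So $s<t$.

*Tables.* A *block of level $h$* is a set $\{m\cdot32^h,\dots,(m+1)32^h-1\}$. On such a block each $a_i$ takes $2^h$ values.

Let $B\subseteq\{0,\dots,n\}$ be a block of level $h\ge41$. Its *neighborhood* consists of the nodes in $B$ and in the 64 blocks of level $h$ on either side of $B$. These nodes have at most $129\cdot5\cdot2^h<2^{10}\cdot2^h$ distinct address components. The *table* of $B$ is the set of valid quadruples of these values. It has fewer than $2^{40}\cdot16^h$ elements.

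*Entries.* Reserve for level $h\geq 41$ the numbers $u\equiv2^{h-41}\pmod{2^{h-40}}$. No number is reserved for two levels. A block of level $h$ contains exactly $32^h/2^{h-40}=2^{40}\cdot16^h$ numbers reserved for $h$.

For each block $B$ as above, assign its table, in lexicographic order, to the first nodes of $B$ that are reserved for its level. No node receives two entries. Give every remaining node the valid entry $(0,1,0,0)$. The entry of a node can be found by enumerating and counting quadruples of numbers up to $n$, which takes logarithmic space.

*Regularity.* The database is keyed, and its paths are the intervals $\{s,\dots,t\}$. All entries are valid, so by $(\dagger)$, $s\sqsubseteq t$ implies $s\le t$. Hence (F2) never holds.

For (F1), let $t-s\ge K=2\cdot32^{41}$. Choose $h\ge41$ with $2\cdot32^h\le t-s<64\cdot32^h$. Then $[s,t]$ contains a block $B$ of level $h$, and both $s$ and $t$ are in the neighborhood of $B$. By $(\dagger)$ there is an $i$ for which all $c_{ij}(s,t)$ are valid. They belong to the table of $B$, so they are entries of nodes in $B$. Thus $[s,t]$ certifies $(s,t)$. ∎

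### 5.3 Enforcing regularity

We write $\mathit{Node}(u)$, $\mathit{Addr}(u,x_0,\dots,x_4)$ and $\mathit{Entry}(u,y_1,\dots,y_4)$ for $N$-atoms with fresh variables in the other positions. Similarly, $E(u,v)$ abbreviates $N(u,v,\dots)\wedge\mathit{Node}(v)$.

The set $\Sigma_0$ consists of the following dependencies. There is one copy for each choice of the indices $i$ and $j$ that are not bound by a conjunction.

$$
\begin{array}{rl}
(1)& N(x_1,\dots,x_{11})\to \mathit{Dom}(x_i)\\
(2)& \mathit{Dom}(x)\wedge \mathit{Dom}(y)\to \mathit{Pair}(x,y)\\
(3)& \mathit{Pair}(x,y)\wedge x\ne y\to \mathit{Neq}(x,y)\\
(4)& N(u,\mathbf x)\wedge N(u,\mathbf y)\wedge \mathit{Neq}(x_i,y_i)\to\bot\\[4pt]
(5)& \mathit{Node}(u_0)\wedge\bigwedge_{l<m}E(u_l,u_{l+1})\to \mathit{Le}(u_0,u_m)\qquad(0\le m<K)\\
(6)& \mathit{Addr}(s,\mathbf x)\wedge \mathit{Addr}(t,\mathbf y)\wedge\bigwedge_{j}\mathit{Entry}(w_j,x_i,y_i,x_j,y_j)\to \mathit{Le}(s,t)\\[4pt]
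(7)& \mathit{Node}(s)\wedge \mathit{Neq}(s,z)\to \mathit{Avoid}(s,s,z)\\
(8)& \mathit{Avoid}(u,s,z)\wedge E(u,v)\wedge \mathit{Neq}(v,z)\to \mathit{Avoid}(v,s,z)\\
(9)& \mathit{Avoid}(t,s,z)\wedge \mathit{Le}(s,z)\wedge \mathit{Le}(z,t)\to\bot\\[4pt]
(10)& \mathit{Entry}(u,\mathbf y)\wedge\bigwedge_{l=1}^{4}\mathit{Dom}(z_l)\wedge \mathit{Neq}(y_i,z_i)\to \mathit{Other}(u,\mathbf z)\\
(11)& \mathit{Other}(s,\mathbf z)\to \mathit{Miss}(s,s,\mathbf z)\\
(12)& \mathit{Miss}(u,s,\mathbf z)\wedge E(u,v)\wedge \mathit{Other}(v,\mathbf z)\to \mathit{Miss}(v,s,\mathbf z)\\
(13)& \mathit{Addr}(s,\mathbf x)\wedge \mathit{Addr}(t,\mathbf y)\wedge \mathit{Miss}(t,s,x_i,y_i,x_j,y_j)\to \mathit{Fail}_i(s,t)\\
(14)& \bigwedge_{i}\mathit{Fail}_i(u_0,t)\wedge\bigwedge_{l<K-1}E(u_l,u_{l+1})\wedge\bigwedge_{l<K}\mathit{Neq}(u_l,t)\to\bot
\end{array}
$$

The only inequality is in the linear dependency (3).

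**Lemma 4.** *If $\mathcal D$ contains only $N$-facts, then $\bot\in\mathit{Chase}(\mathcal D,\Sigma_0)$ iff $\mathcal D$ is not regular. Consequently, every database that is not regular derives $\bot$.*

*Proof.* In the chase, $\mathit{Dom}$ holds of the constants of $\mathcal D$, and $\mathit{Neq}$ holds of the pairs of distinct such constants. So (4) fires iff $\mathcal D$ is not keyed. Assume that $\mathcal D$ is keyed, and let $z$ and $\mathbf z$ range over its constants.

By (5) and (6), $\mathit{Le}$ is the relation $\sqsubseteq$. By (7) and (8), $\mathit{Avoid}(t,s,z)$ holds iff some walk from $s$ to $t$ omits $z$. Equivalently, $t$ is reachable from $s$ and $z\notin[s,t]$. So (9) fires iff some path satisfies (F2).

By (10)–(12), $\mathit{Miss}(t,s,\mathbf z)$ holds iff $t$ is reachable from $s$ and no node of $[s,t]$ has entry $\mathbf z$. By (13), all five facts $\mathit{Fail}_i(s,t)$ hold iff $t$ is reachable from $s$ and $[s,t]$ does not certify $(s,t)$. For such $s=u_0$ and $t$, the other atoms of (14) can be satisfied iff the path has at least $K$ edges. So (14) fires iff some path satisfies (F1).

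The last claim follows by applying the first to the $N$-facts of the database, since the chase is monotone. ∎

### 5.4 The rewriting

Arbitrary facts over the auxiliary predicates destroy the meanings established in Lemma 4. They do not destroy definability, because every recursion runs along paths.

**Definition 4.** A constant-free set of full dependencies is *path-recursive* if $N$ occurs in no head and the predicates can be linearly ordered, with $N$ first, so that each dependency with head predicate $p$ is of one of two kinds:

- its body contains only predicates smaller than $p$; or
- it has the form $p(u,\mathbf y)\wedge E(u,v)\wedge\gamma\to p(v,\mathbf y)$, where $u,v,\mathbf y$ are distinct variables and $\gamma$ contains only predicates smaller than $p$.

The set $\Sigma_0$ is path-recursive: order its predicates by first appearance, but put $\bot$ last.

**Theorem 1.** *Every path-recursive set $\Sigma\supseteq\Sigma_0$ is CQ-FO-rewritable.*

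*Proof.* By induction along the order, we construct formulas $\chi_p$ that, in every *regular* database $\mathcal D$, define the extension of $p$ in $\mathit{Chase}(\mathcal D,\Sigma)$. For $N$ we take the atom itself.

Suppose the formulas for the predicates smaller than $p$ are available. Substituting them into the bodies of the dependencies gives two FO formulas:

- $\mathit{init}_p(\mathbf x)$ says that $p(\mathbf x)$ is in $\mathcal D$ or is produced by a dependency of the first kind;
- $\mathit{step}_p(u,v,\mathbf y)$ says that $E(u,v)\wedge\gamma$ can be satisfied for some dependency of the second kind with head predicate $p$.

If $p$ has no dependency of the second kind, let $\chi_p=\mathit{init}_p$. Otherwise, $p(t,\mathbf y)$ is in the chase iff there is an $s$ satisfying $\mathit{init}_p(s,\mathbf y)$ such that either $s=t$, or all edges $(u,v)$ of some walk from $s$ to $t$ satisfy $\mathit{step}_p(u,v,\mathbf y)$.

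The path from $s$ to $t$ is a prefix of that walk, so it suffices to consider the path. Its edges are those leaving the nodes of $[s,t]\setminus\{t\}$. By Lemma 1, we may therefore define $\chi_p(t,\mathbf y)$ as

$$\exists s\Big(\mathit{init}_p(s,\mathbf y)\wedge\Big(s=t\vee\big(\rho(s,t)\wedge\forall u\,(u\in I(s,t)\setminus\{t\}\to\exists v\,\mathit{step}_p(u,v,\mathbf y))\big)\Big)\Big).$$

Given a CQ $q$, let $q^\chi$ result from replacing each predicate $p$ in $q$ by $\chi_p$, and let

$$\phi_q=\neg\mathit{Reg}\vee\chi_\bot\vee q^\chi .$$

If $\mathcal D$ is not regular, then $\phi_q$ is true by Lemma 2, and every query is entailed by Lemma 4. If $\mathcal D$ is regular, then $\phi_q$ says that the chase contains $\bot$ or satisfies $q$. In both cases $\phi_q$ is correct. ∎

**Corollary 1.** *The set $\Sigma_0$ is CQ-FO-rewritable and does not have bounded supports. Moreover, there is a Datalog program with one inequality that needs unboundedly many rounds, although each relation it computes is FO definable over all finite initial values of all its predicates.*

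*Proof.* By Lemmas 3 and 4, $\mathcal L_n$ does not derive $\bot$. It derives $\mathit{Avoid}(n,0,n+1)$. This takes at least $n$ rounds and uses all $n+1$ facts.

For the program, replace $\bot$ by an ordinary nullary predicate $\mathit{Err}$, and introduce a unary predicate $\mathit{Adom}$. For every predicate $p$, add the rules $p(\mathbf x)\to\mathit{Adom}(x_i)$ and $\mathit{Err}\wedge\bigwedge_i\mathit{Adom}(x_i)\to p(\mathbf x)$.

If the input contains $\mathit{Err}$ or satisfies $\phi_\bot$, the program computes all facts over the constants of the input. Otherwise it computes the chase under $\Sigma_0$, together with $\mathit{Adom}(c)$ for those constants. Both cases are FO definable. ∎

Finiteness was used in Lemma 1, and it is essential. Over infinite structures, compactness turns FO-definability into boundedness (Ajtai & Gurevich, 1994).

### 5.5 When supports are bounded

The inequality-free case of the next proposition is a known consequence of the work of Ajtai and Gurevich, and of Rossman. We prove both cases together.

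**Proposition 2.** *Let $\Sigma$ be a CQ-FO-rewritable set of full dependencies. If $\Sigma$ has no inequality, or if all its dependencies are guarded, then $\Sigma$ has bounded supports.*

*Proof.* Up to renaming the constants that do not occur in $\Sigma$, there are finitely many facts. So it suffices to bound the supports of one fact $\alpha$. Let $\phi$ be a rewriting of $\alpha$, and let $C$ be the set of constants in $\Sigma$, $\alpha$ and $\phi$. There are finitely many databases over $C$. Fix one of them, $\mathcal D_0$, and consider the databases whose facts over $C$ are exactly $\mathcal D_0$.

A *pattern* is an atom over variables and constants of $C$ that has at least one variable, taken up to renaming of variables. In the inequality-free case we admit only patterns without repeated variables. Introduce an $m$-ary relation symbol $R_\pi$ for each pattern $\pi(x_1,\dots,x_m)$. A finite structure $\mathfrak A$ over these symbols, whose elements are constants outside $C$, represents the database

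$$\mathcal D(\mathfrak A)=\mathcal D_0\cup\{\pi(\mathbf a)\mid\mathbf a\in R_\pi^{\mathfrak A}\}.$$

In the guarded case, call $\mathfrak A$ *degenerate* if one of its tuples repeats an element. In the inequality-free case no structure is degenerate. Every database under consideration is represented by a non-degenerate structure.

Let $\mathcal K$ be the class of structures that are degenerate or satisfy $\langle\Sigma,\mathcal D(\mathfrak A)\rangle\models\alpha$. This class is FO definable: translate $\phi$, handling the constants of $C$ by case distinction.

We show that $\mathcal K$ is closed under homomorphisms. Let $h:\mathfrak A\to\mathfrak B$ with $\mathfrak A\in\mathcal K$. We may assume that $\mathfrak B$ is not degenerate, and then neither is $\mathfrak A$. Extended by the identity on $C$, the map $h$ sends $\mathcal D(\mathfrak A)$ into $\mathcal D(\mathfrak B)$. Without inequalities, it sends derivations to derivations.

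In the guarded case, an induction on derivations shows that each application of a dependency involves only constants of $C$ and elements of at most one tuple of $\mathfrak A$. Since $\mathfrak B$ is not degenerate, $h$ is injective on this set and preserves the inequalities tested. So again derivations are preserved, and $\mathfrak B\in\mathcal K$.

By homomorphism preservation, $\mathcal K$ is defined by a union of CQs, each with at most $k$ atoms for some $k$. If $\mathfrak A\in\mathcal K$ is non-degenerate, keep only the tuples used by one match of one of these CQs. The result is a non-degenerate member of $\mathcal K$. It represents a subset of $\mathcal D(\mathfrak A)$ that entails $\alpha$ and has at most $k+|\mathcal D_0|$ facts. ∎

It is not enough to guard the dependencies that contain inequalities, since (3) is guarded.

## 6. Repair checking

Marconi and Rosati show that repair checking is in AC⁰ for every CQ-FO-rewritable set of full dependencies. Their argument uses only that recoverability is FO definable, and it applies to our sets. We show that their bound cannot be lowered to any fixed depth.

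### Lower bounds

**Theorem 2.** *For every $d$, some CQ-FO-rewritable set of full dependencies, with a single inequality, has a repair checking problem that no polynomial-size circuits of depth $d$ can solve.*

*Proof.* Take $k$ from the depth hierarchy theorem. Let $\Sigma'$ extend $\Sigma_0$ by the following dependencies, where $G$ is nullary, $Q_i$ has arity $2i$, and $1\le i\le k$:

$$
\begin{aligned}
G\wedge X(\mathbf w)&\to Q_k(\mathbf w)\\
\mathit{First}(u)\wedge Q_i(\mathbf z,x,u)&\to W_i(u,\mathbf z,x)\\
W_i(u,\mathbf z,x)\wedge E(u,v)\wedge Q_i(\mathbf z,x,v)&\to W_i(v,\mathbf z,x)\\
W_i(u,\mathbf z,x)\wedge \mathit{Last}(u)&\to Q_{i-1}(\mathbf z)\\
Q_0&\to\bot .
\end{aligned}
$$

This set is path-recursive, with $Q_k<W_k<Q_{k-1}<\dots<Q_0$. By Theorem 1 it is CQ-FO-rewritable. Call the facts over $Q_0,\dots,Q_k,W_1,\dots,W_k$ *work facts*. Let $\Sigma$ extend $\Sigma'$ by dependencies that derive $G$ from any work fact.

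The set $\Sigma$ is still rewritable. If a database contains neither $G$ nor a work fact, then no work fact is derived, and $\Sigma$ acts as $\Sigma'$. Otherwise its chase under $\Sigma$ is obtained by adding $G$ and chasing with $\Sigma'$. So it suffices to replace $G$, in the rewritings for $\Sigma'$, by the sentence "$G$ or some work fact is present".

Given $X\subseteq\{0,\dots,n\}^{2k}$, let

$$\mathcal D'=\mathit{Chase}(\mathcal L_n,\Sigma_0)\cup\{\mathit{First}(0),\mathit{Last}(n)\}\cup\{X(\mathbf a)\mid\mathbf a\in X\}.$$

Let $\mathcal D$ consist of $\mathcal D'$, the fact $G$, and all work facts over $\{0,\dots,n\}$.

By Lemmas 3 and 4, $\mathcal D'$ is consistent. Every larger consistent subset of $\mathcal D$ contains $G$. Moreover, the chase of $\mathcal D'\cup\{G\}$ is contained in $\mathcal D\cup\{\bot\}$. Hence $\mathcal D'$ is a repair iff this chase contains $\bot$.

In this chase $Q_k$ equals $X$, and $W_i(v,\mathbf z,x)$ holds iff $Q_i(\mathbf z,x,u)$ holds for all $u\le v$. So $Q_{i-1}(\mathbf z)$ holds iff $\exists x\forall y\,Q_i(\mathbf z,x,y)$ does, with quantifiers ranging over $\{0,\dots,n\}$. Thus $\mathcal D'$ is a repair iff $(*)$ is true.

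For fixed $n$, each bit of the truth tables of $\mathcal D$ and $\mathcal D'$ is constant or is a bit of $X$. Polynomial-size circuits of depth $d$ for repair checking would therefore decide $(*)$. ∎

In particular, no fixed number of quantifier blocks suffices to define repair checking for all rewritable sets. The databases $\mathcal D'\cup\{G\}$ show the same for the classical rewritings of $\bot$.

### Upper bounds

**Theorem 3.** *If a CQ-FO-rewritable set of full dependencies is inequality-free or guarded, then repair checking is definable by an $\forall^*\exists^*$ sentence over the two input databases.*

*Proof.* By Proposition 1, $\mathcal D'$ is a repair iff three conditions hold: $\mathcal D'\subseteq\mathcal D$; the set $\mathcal D'$ contains no conflict; and $\mathcal D'\cup\{\alpha\}$ contains a conflict for each $\alpha\in\mathcal D\setminus\mathcal D'$. By Propositions 1 and 2, conflicts have bounded size, so containing a conflict is an existential condition. ∎

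## 7. BUCQ$^{\neq}$ entailment under IAR semantics

### Lower bounds

**Theorem 4.** *There is a CQ-FO-rewritable set $\Sigma_1$ of full dependencies, with a single inequality, such that deciding whether the fact $A(0)$ belongs to all repairs is coNP-complete and is not in AC⁰.*

*Proof.* Let $\Sigma_1$ extend $\Sigma_0$ by

$$
\begin{aligned}
A(u)\wedge E(u,v)\wedge \mathit{Pos}(u,x)\wedge T(x)&\to A(v)\\
A(u)\wedge E(u,v)\wedge \mathit{Neg}(u,x)\wedge F(x)&\to A(v)\\
T(x)\wedge F(x)&\to\bot\\
A(u)\wedge \mathit{Last}(u)&\to\bot .
\end{aligned}
$$

This set is path-recursive, so it is CQ-FO-rewritable by Theorem 1.

The problem is in coNP. One can guess a repair that omits $A(0)$ and verify it in polynomial time, as Marconi and Rosati show for all full dependencies.

For hardness, let $\psi$ be a CNF formula with clauses $C_0,\dots,C_{n-1}$, where $n\geq1$. The database $\mathcal D_\psi$ consists of:

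- the facts of $\mathit{Chase}(\mathcal L_n,\Sigma_0)$;
- $A(0),\dots,A(n)$ and $\mathit{Last}(n)$;
- $T(x)$ and $F(x)$ for each variable $x$ of $\psi$;
- $\mathit{Pos}(u,x)$ if $x$ is a literal of $C_u$, and $\mathit{Neg}(u,x)$ if $\neg x$ is a literal of $C_u$.

The first item omits $\bot$ by Lemmas 3 and 4. By Theorem 1 it is FO definable over $\mathcal L_n$, so $\mathcal D_\psi$ is computable in logarithmic space. We prove that some repair omits $A(0)$ iff $\psi$ is satisfiable.

Suppose an assignment satisfies $\psi$. Delete from $\mathcal D_\psi$ all $A$-facts, and all $T$-facts and $F$-facts that disagree with the assignment. The result is consistent, so it extends to a repair $R$. If $R$ contained $A(0)$, then, since every clause has a true literal, it would contain $A(1),\dots,A(n)$. This is impossible because $\mathit{Last}(n)\in R$.

Conversely, let $R$ be a repair that omits $A(0)$. Call $u<n$ *enabled* if $E(u,u+1)$ holds in $R$ and, for some $x$, the repair contains both $\mathit{Pos}(u,x)$ and $T(x)$, or both $\mathit{Neg}(u,x)$ and $F(x)$.

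Suppose some $m<n$ is not enabled, and consider $R\cup\{A(0),\dots,A(m)\}$. The dependencies that do not mention $A$ are still satisfied. No new $A$-fact concerns the node $n$. A new fact $A(u)$ with $u<m$ can require only $A(u+1)$, which is present, and $A(m)$ requires nothing. So this set is consistent, which contradicts the maximality of $R$.

Hence every $u<n$ is enabled. Make $x$ true iff $T(x)\in R$. Since $R$ never contains both $T(x)$ and $F(x)$, this assignment satisfies every clause.

It remains to exclude AC⁰ without complexity assumptions. Given bits $b_1,\dots,b_m$, let $\psi$ have the unit clauses $\neg y_0$ and $y_m$ and, for each $i$, two clauses expressing $y_i=y_{i-1}\oplus b_i$. Then $\psi$ is satisfiable iff the number of ones is odd. For fixed $m$, only the $\mathit{Pos}$-facts and $\mathit{Neg}$-facts of $\mathcal D_\psi$ vary, and each depends on a single bit. An AC⁰ algorithm for our problem would thus compute parity. ∎

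Theorem 4 refutes the last theorem of Section 7 of Marconi and Rosati (2024). The final step of their proof asserts that rewritability bounds the size of the sets witnessing that a query image is lost in some repair. That assertion fails for $\Sigma_1$.

The lower bound does not depend on the predicates being closed. With open predicates, a repair is a maximal subset that has a model together with $\Sigma$, and queries are classically entailed from each repair, or from their intersection, together with $\Sigma$.

**Corollary 2.** *With open predicates, AR-entailment and IAR-entailment of $A(0)$ under $\Sigma_1$ are coNP-hard and not in AC⁰.*

*Proof.* The set $\mathcal D_\psi\cup\{\bot\}$ is closed under $\Sigma_1$. By Proposition 1, a subset of $\mathcal D_\psi$ is recoverable iff its chase omits $\bot$. So the two notions of repair agree on $\mathcal D_\psi$. The repairs and their intersection are closed under $\Sigma_1$, so each of them entails $A(0)$ iff it contains it. ∎

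### Upper bounds

Under either hypothesis of Proposition 2, the argument of Marconi and Rosati goes through.

**Theorem 5.** *Let $\Sigma$ be a set of full dependencies with bounded supports; for instance, a CQ-FO-rewritable set that is inequality-free or guarded. Then instance checking is definable by a universal formula, and IAR-entailment of each BUCQ$^{\neq}$ is definable by an $\exists^*\forall^*$ sentence. Both problems are in AC⁰.*

*Proof.* By Proposition 1, a fact is in all repairs iff it is in $\mathcal D$ and in no conflict. Conflicts have bounded size and are recognized by quantifier-free formulas, so this condition is universal. Substituting it for each atom of the query gives the required sentence. ∎

## 8. Conclusions

We have asked how much of the tractability of classical query answering survives when full dependencies are used to repair a database. Table 1 collects the answers.

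| CQ-FO-rewritable full dependencies | Repair checking | Instance checking | IAR-entailment |
|---|---|---|---|
| Inequality-free or guarded | $\forall^*\exists^*$ | $\forall^*$ | $\exists^*\forall^*$ |
| Arbitrary | in AC⁰,¹ at no fixed depth | coNP-complete¹ | coNP-complete¹ |

*Table 1: Definability and worst-case data complexity over finite databases. The lower bounds hold with a single inequality. ¹ The upper bound is due to Marconi and Rosati (2024).*

For repair checking, FO rewritability is sufficient for membership in AC⁰. For IAR-entailment it gives no improvement over arbitrary full dependencies, and one inequality is enough to cause this. Bounded supports are a sound replacement for that hypothesis, and they cover the syntactic classes of full dependencies known from Marconi and Rosati to be rewritable.

Our dependencies are very large and use a predicate of arity 11. We leave open whether a rewritable set without bounded supports exists over unary and binary predicates alone.
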